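# Conditional lower bounds for evaluating one classifier in an ensemble

Claude

*Autonomous unpublished manuscript*

## Abstract

Allen and Hellerstein gave a $(2m+1)$-approximation algorithm for the expected cost of determining at least one of $m$ linear threshold classifiers over $n$ independent, costly attributes, and asked for better factors. We prove limits on such improvements. Under the Hypergraph Dense versus Random conjecture, no polynomial-time algorithm achieves a factor $m^{1/4-\varepsilon}$ or $n^{1-\varepsilon}$. Under the randomized Almost-Exponential Time Hypothesis, none achieves $2^{(\log m)^{1-\varepsilon}}$.

Suppose next that each attribute is read by at most $d$ classifiers and each classifier reads $O(\log n)$ attributes. We give a $4d$-approximation algorithm for this case. We also rule out $d^{1-\varepsilon}$ for large constant $d$, assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. All these lower bounds persist if the algorithm need only be correct with probability $0.51$. Finally, we show unconditionally that no utility function chosen independently of the costs and probabilities lets Adaptive Dual Greedy beat $2m+1$.

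## 1 Introduction

Suppose that we hold $m$ linear threshold classifiers, and must pay for each attribute of the input that we inspect. The attributes are independent, with known distributions. If any one of the classifiers is accurate enough, we may stop paying as soon as one prediction is known. Allen and Hellerstein [1] introduced this *one-of-$m$* problem. Using the Adaptive Dual Greedy (ADG) algorithm of Deshpande et al. [2], they approximated the minimum expected cost within a factor $2m+1$. They also studied finding $z$ classifiers that agree, which includes certifying a majority, and left better factors as an open question.

Evaluating a single classifier optimally is NP-hard [3], although a factor of 3 is achievable [2]. Ghuge et al. [4] later gave non-adaptive algorithms for certifying functions of $m$ classifiers, with factors polynomial in $m$. We know of no published lower bound that excludes a constant factor for the one-of-$m$ problem.

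We prove the following results for that problem.

- **Number of classifiers.** A factor $m^{1/4-\varepsilon}$ is unattainable under the Hypergraph Dense versus Random conjecture [5]. So is $n^{1-\varepsilon}$, whereas testing in order of cost gives $n$. A worst-case assumption, the randomized Almost-Exponential Time Hypothesis [6], excludes $2^{(\log m)^{1-\varepsilon}}$.
- **Overlap.** Let $d\le m$ be the largest number of classifiers reading one attribute. If each classifier reads $O(\log n)$ attributes, then $4d$ is attainable. For the same class and large constant $d$, the factor $d^{1-\varepsilon}$ is unattainable under the Small-Set Expansion Hypothesis [7], unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
- **The method.** The factor $2m+1$ is exactly the best that ADG can achieve with a utility function that depends only on the ensemble.

The hardness bounds in $m$ and $d$ hold for every $z$, and for the majority vote. Allen and Hellerstein also asked whether inexact predictions permit better factors. For $z=1$, our hardness bounds survive any constant error probability below $1/2$, even when the algorithm is compared with an optimum that may not err.

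For large $z$, it is routine to encode Minimum $k$-Union [5] using nearly deterministic attributes. This gives nothing for $z=1$, since with known attribute values one simply buys the cheapest certificate. Hardness must instead come from choosing attributes that give many classifiers a small chance each.

The closest earlier reduction that we know is that of Harris et al. [9], from a dense subgraph problem to sequential testing with submodular costs. There, a test reveals nothing until all of its resources have been paid for. Here costs are additive, and every purchase reveals information that can guide the next one. Our construction ensures that this partial information is of little use.

The best exponent of $m$ remains open. It is also open whether the $O(d)$ upper bound extends to classifiers that read arbitrarily many attributes.

## 2 Background

Attributes are independent bits, and testing attribute $i$ costs $c_i>0$. A partial assignment $b\in\{0,1,*\}^n$ *determines* a function if the function is constant on the extensions of $b$. We consider three problems on an ensemble $f^1,\dots,f^m$.

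1. **$z$-of-$m$.** Test until $z$ classifiers are determined and have the same value. Here $z=z(m)$ is any fixed polynomial-time computable function with $1\le z\le\lceil m/2\rceil$.
2. **Majority vote.** For odd $m$, test until the majority vote is determined. The individual classifiers need not be.
3. **$\gamma$-guessing,** for a constant $0<\gamma\le 1/2$. Stop at any time, name a classifier, and predict its value. The prediction must be right with probability at least $1/2+\gamma$, over the input and the algorithm's coins.

For the first two problems, OPT is the minimum expected cost, and we set $\gamma=1/2$. For the third, OPT is the optimum of the exact one-of-$m$ problem. A $\rho$-approximation algorithm is a polynomial-time algorithm, possibly randomized, with expected cost at most $\rho\cdot\mathrm{OPT}$. Logarithms written $\log$ are binary.

We use three assumptions, each in a separate theorem.

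**Hypergraph Dense versus Random** [5, Conjecture 1.5]. Fix $r$ and $0<\beta<\alpha<r-1$, and let $k^{1+\beta}\le N^{(1+\alpha)/2}$. No randomized polynomial-time algorithm distinguishes with high probability between the following $r$-uniform hypergraphs on $N$ vertices:

- *Random:* each $r$-set is an edge independently with probability $N^{\alpha-r+1}$.
- *Dense:* the hypergraph is arbitrary, except that some $k$ vertices induce average degree at least $k^\beta$.

**Randomized Almost-ETH.** For no constant $c>0$ does 3SAT on $N$ variables have a randomized $O(2^{N^{1-c}})$-time algorithm. The deterministic reduction behind [6, Theorem 1] then gives the following for every $\varepsilon\in(0,1)$. No randomized polynomial-time algorithm distinguishes $N$-vertex graphs with a $k$-clique from those in which every $k$ vertices induce at most $\binom k2 2^{-(\log N)^{1-\varepsilon}}$ edges.

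**The Small-Set Expansion Hypothesis** [7]. We use a consequence due to Raghavendra et al. [8, Theorem 3.5]. Identify a weighted graph with its random-walk operator $G$, and take expectations and inner products under its stationary measure $\mu$. The hypothesis implies that, for an absolute constant $c>0$, every $\delta$ with $1/\delta$ an integer, and every $\xi>0$, the following cases are NP-hard to distinguish:

- *Yes:* some $S^*$ has $\mu(S^*)=\delta$ and $\langle 1_{S^*},G1_{S^*}\rangle\ge\delta/2$.
- *No:* every $U$ has $\langle 1_U,G1_U\rangle\le\mu(U)^{1+c}+\xi$.

To obtain this form, fix the noise parameter of that theorem to a small constant. Then apply the hypercontractive bound $\Gamma_\varrho(a)\le a^{2/(1+\varrho)}$ on Gaussian noise stability.

### Construction of Ensembles

Let $H=(V,E)$ be an $r$-uniform hypergraph, with parallel edges allowed. Let $t,u,K$ be positive integers, and put $L=rt+u$. Each edge $e$ comes with a nonempty set of *patterns* $P_e\subseteq\{0,1\}^{rt}$.

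All attributes are fair bits. Each vertex $v$ has a block $X_v$ of $t$ attributes, and each edge $e$ has a block $W_e$ of $u$ attributes. These *cheap* attributes cost 1. Write $X_e$ for the concatenation of the vertex blocks of $e$, in a fixed order. For each $e$ and $\pi\in P_e$, introduce an *expensive* attribute $y_{e,\pi}$ of cost $K$ and the classifier
$$f_{e,\pi}=y_{e,\pi}\ \vee\ \big(X_e=\pi\ \wedge\ W_e=1^u\big).$$
The conjunction has $L$ literals. The classifier is 1 exactly when their sum plus $Ly_{e,\pi}$ is at least $L$, so it is a linear threshold function. We say that $e$ *wins* if $X_e\in P_e$ and $W_e=1^u$.

We can pad the ensemble to any odd size $m\ge 2\sum_e|P_e|$. Add $z-1$ classifiers that are identically 1, taking $z=(m+1)/2$ for the majority vote and $z=1$ for guessing. Let each remaining classifier equal a fresh expensive attribute. In every problem, it now suffices to determine that one nonconstant classifier is 1.

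**Lemma 1.** *Let $F$ be a set of edges contained in $S\subseteq V$. Let $Y$ count the edges $e\in F$ with $X_e\in P_e$, and let $\phi$ be the probability that no edge of $F$ wins. Then*
$$\mathrm{OPT}\le t|S|+2\,\mathbb E[Y]+\phi\,(2K+L).$$

*Proof.* Test all vertex blocks of $S$. For each $e\in F$ with $X_e\in P_e$, test $W_e$ until a 0 appears or the block is exhausted. This has expected cost at most 2 per edge. If an edge wins, stop.

Otherwise, test expensive attributes until a 1 appears, at expected cost at most $2K$. If there are $m_1$ of them, they are all 0 with probability $2^{-m_1}$. In that event, evaluate every classifier at additional cost at most $m_1L$. This adds at most $L$ in expectation. □

The next lemma limits what adaptivity can accomplish.

**Lemma 2.** *Let $1\le \ell\le r$, and suppose that*

*(i) every set of at most $K$ vertices meets at most $A$ edges in $\ell$ or more vertices;*

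*(ii) each edge wins with probability at most $q'$, conditioned on any values of any $\ell-1$ of its vertex blocks.*

*Put $\eta=(A+K)q'$. Then, for each of the three problems, every strategy spends at least $K$ with probability at least $2\gamma-\eta$.*

*Proof.* Truncate the strategy just before its cost would reach $K$. The truncated run makes at most $K-1$ tests, all cheap. Say that it *opens* $e$ at the first moment when it does one of the following: selects a test in $W_e$; selects a test in an $\ell$-th distinct vertex block of $e$; or, in the guessing problem, names a classifier of $e$. By (i), at most $A+(K-1)+1$ edges are opened.

Whether $e$ is opened at a given moment depends only on the coins and the outcomes already seen. Those outcomes involve at most $\ell-1$ vertex blocks of $e$ and none of $W_e$. The untested bits are still uniform, so (ii) gives
$$\Pr[e\text{ is opened and wins}]\le q'\Pr[e\text{ is opened}].$$
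Summing over $e$, some opened edge wins with probability at most $\eta$.

Let $\mathcal B$ be the event that the strategy stops with cost below $K$ and no opened edge wins. It suffices to show that $\Pr[\mathcal B]\le1-2\gamma$.

For the two exact problems, $\mathcal B$ is impossible. Given an input in $\mathcal B$, reset all expensive attributes, and the blocks $W_e$ of all unopened edges, to 0. The result agrees with the tests and makes every nonconstant classifier 0. Setting the expensive attributes to 1 instead makes them all 1. Thus only the $z-1$ constant classifiers are determined. In the majority problem, these two inputs also have different votes.

For guessing, both $\mathcal B$ and the answer given on $\mathcal B$ depend only on the coins and the cheap attributes. On $\mathcal B$, the named classifier equals its expensive attribute, so the prediction is wrong with probability $1/2$. Hence $\Pr[\mathcal B]/2\le1/2-\gamma$. □

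**Lemma 3.** *A $\rho$-approximation algorithm yields a randomized polynomial-time test that distinguishes, with high probability, ensembles with $\mathrm{OPT}\le\gamma K/(2\rho)$ from those satisfying Lemma 2 with $\eta\le\gamma$.*

*Proof.* The probability of spending at least $K$ is at most $\gamma/2$ in the first case, by Markov's inequality. It is at least $\gamma$ in the second. Estimate it by running the algorithm on sampled inputs. □

We will twice use *random patterns*, meaning that each $P_e$ is a single, independent, uniform string. Each edge then wins with probability $q=2^{-L}$, and (ii) holds with $q'=q\,2^{(\ell-1)t}$. For fixed vertex blocks, the edges win independently over the choice of the patterns and the $W_e$. So if $S$ contains $h$ edges, averaging Lemma 1 over the patterns gives
$$\mathbb E[\mathrm{OPT}]\le t|S|+2h\,2^{-rt}+e^{-qh}(2K+L).\tag{1}$$

## 3 Evaluating one of $m$ classifiers

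We first apply the construction to hypergraphs of large constant arity, where a few vertex blocks say little about an edge.

**Theorem 1.** *Assume the Hypergraph Dense versus Random conjecture, and let $\varepsilon>0$. None of the three problems has an $m^{1/4-\varepsilon}$-approximation algorithm. The one-of-$m$ and guessing problems have no $n^{1-\varepsilon}$-approximation algorithm. This holds even when all attributes are fair bits and each classifier reads $O(\log n)$ of them.*

*Proof.* Fix constants $\alpha\ge1$ and $0<\sigma<1/20$, to be chosen below. Define $\beta$ by $1+\beta=(1-\sigma)(1+\alpha)$, and put
$$\ell=\Big\lceil\frac{1+\alpha}{3\sigma}\Big\rceil,\qquad r=\Big\lceil\frac{\ell}{\sigma}\Big\rceil,\qquad k=\lfloor N^{1/(1+\alpha)}\rfloor,\qquad K=\lfloor N^{1-3\sigma}\rfloor.$$
The conjecture applies, because $0<\beta<\alpha<r-1$ and $k^{1+\beta}\le N\le N^{(1+\alpha)/2}$.

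Let $h=\lfloor k^{1+\beta}/r\rfloor=\Theta(N^{1-\sigma})$. Use random patterns, with $u=1$ and $t=\lfloor r^{-1}\log(h/\ln^2N)\rfloor$. Then
$$qh=\Theta(\ln^2N),\qquad 2^{\ell t}\le N^{\sigma}.$$

In the dense case, some $k$ vertices contain $h$ edges, and (1) gives $\mathbb E[\mathrm{OPT}]=O(k\log N)$. Hence $\mathrm{OPT}\le k\ln^2N$ with probability $1-o(1)$.

In the random case, fix a set of $K$ vertices. The number of edges meeting it in at least $\ell$ vertices is binomial, with mean at most
$$K^\ell N^{r-\ell}N^{\alpha-r+1}=(K/N)^\ell N^{1+\alpha}\le1.$$
This number reaches $2K$ with probability at most $1/(2K)!\le N^{-3K/2}$, for large $N$. There are at most $N^K$ sets, so (i) holds with $A=2K$ with probability $1-o(1)$. Then
$$\eta\le3KqN^\sigma=O(N^{-\sigma}\ln^2N)=o(1).$$

By Lemma 3, the conjecture excludes every factor
$$\rho=o\big(N^{\alpha/(1+\alpha)-3\sigma}/\ln^2N\big).\tag{2}$$

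For the bound in $m$, take $\alpha=1$ and $\sigma<2\varepsilon/3$. The random hypergraph has at most $N^2$ edges with high probability, so we answer "dense" if there are more. Otherwise, pad to $m=2N^2+1$. The factor $m^{1/4-\varepsilon}$ satisfies (2).

For the bound in $n$, omit the padding, take $u=0$, and merge the expensive attributes into one. Now $n=Nt+1$. Bound (1) still holds for the one-of-$m$ problem, since any one classifier can be evaluated for $K+L$. The guessing part of Lemma 2 uses neither $u\ge1$ nor the distinctness of the expensive attributes. It also covers an exact one-of-$m$ strategy, which can name a classifier that it has determined. Choosing $1/(1+\alpha)+3\sigma<\varepsilon$ makes $n^{1-\varepsilon}$ satisfy (2). □

To use a worst-case assumption, we must handle graphs, where one vertex block is half of $X_e$. We choose the patterns so that this half reveals nothing about whether $e$ wins.

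**Theorem 2.** *Assume randomized Almost-ETH, and let $\varepsilon\in(0,1)$. None of the three problems has a $2^{(\log m)^{1-\varepsilon}}$-approximation algorithm, even when all attributes are fair bits.*

*Proof.* Let $\lambda=2^{(\log N)^{1-\varepsilon/2}}$. We distinguish graphs with a $k$-clique from graphs whose $k$-vertex subgraphs have at most $\binom k2/\lambda$ edges. We may assume $k^2>\lambda$, since otherwise graphs of the second kind have no edges.

Put $J=\lceil\ln^2N\rceil$ and $k'=\lfloor k/J\rfloor$. Apply the construction with
$$r=\ell=2,\qquad u=1,\qquad t=\Big\lfloor\log\binom{k'}2\Big\rfloor,\qquad K=\lfloor k\lambda^{1/3}\rfloor,$$
and $P_e=\{(s,s):s\in\{0,1\}^t\}$. Pad to $m=2N^4+1$.

Suppose there is a $k$-clique. Choose $J$ disjoint groups of $k'$ vertices in it, and let $F$ consist of the edges within groups. By the birthday bound, a group has two equal blocks with probability at least $1-\exp(-\binom{k'}22^{-t})\ge1-1/e$. It therefore has a winning edge with probability at least $1/4$. The groups are independent, so $\phi\le(3/4)^J$. Also $\mathbb E[Y]\le2J$. Lemma 1 gives $\mathrm{OPT}=O(k\log N)$.

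In the other case, averaging over $k$-subsets shows that (i) holds with $A=K^2/\lambda$. Condition (ii) holds with $q'=2^{-t-1}=O(k^{-2}\ln^4N)$. Hence
$$\eta=O\big((\lambda^{-1/3}+\lambda^{1/3}/k)\ln^4N\big)=o(1).$$
Lemma 3 excludes every $\rho=o(\lambda^{1/3}/\log N)$. This includes $2^{(\log m)^{1-\varepsilon}}=\lambda^{o(1)}$. □

## 4 Evaluating classifiers with bounded overlap

An ensemble has *overlap* at most $d$ if each attribute has a nonzero coefficient in at most $d$ classifiers. We begin with an algorithm. It uses the classical rule of minimizing cost per probability of success (cf. [12, 13]), applied to classifiers that may share attributes.

**Theorem 3.** *The one-of-$m$ problem has a $4d$-approximation algorithm on ensembles of overlap at most $d$ in which each classifier reads $O(\log n)$ attributes.*

*Proof.* Let $b$ determine no classifier. A *probe* for $f^j$ is a decision tree on the untested attributes of $f^j$, which may quit early. It *succeeds* if it determines $f^j$. Its *price* is its expected cost divided by its success probability, and is infinite if that probability is 0. Let $R(b)$ be the minimum price over all $j$ and all probes. The algorithm repeatedly runs a probe of minimum price, until some classifier is determined.

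For a given $R$, dynamic programming over the $3^{O(\log n)}$ partial assignments of a classifier finds a probe maximizing $R\cdot\Pr[\text{success}]-\mathbb E[\text{cost}]$. Finite prices are rationals of polynomial bit length. So binary search on $R$ finds a probe of minimum price in polynomial time.

Let $b_i$ be the state at the start of round $i$. Given $b_i$, the expected cost of the round is at most $R(b_i)$ times the probability that it is the last round. Summing over rounds,
$$\mathbb E[\text{cost}]\le\mathbb E\big[\max_iR(b_i)\big].\tag{3}$$

Let $C(x)$ be the cost of a fixed optimal strategy on input $x$. We claim that, for every $B>0$,
$$\Pr[C\le B\mid b]\ge\tfrac12\quad\Longrightarrow\quad R(b)\le2dB.\tag{4}$$
Run the optimal strategy on a random extension of $b$, halting before its cost exceeds $B$. For each $j$, simulate this run as follows: read known values from $b$, really test the other attributes of $f^j$ when they are requested, and sample all remaining values privately. This is a randomized probe for $f^j$.

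Each attribute is charged to at most $d$ of these probes, so their expected costs sum to at most $dB$. A completed run determines some classifier, so their success probabilities sum to at least $1/2$. Some $j$ and some fixing of the private samples therefore give price at most $2dB$. This proves (4).

The sequence $\Pr[C>B\mid b_i]$, held constant after the algorithm ends, is a nonnegative martingale. By (4) and Doob's maximal inequality,
$$\Pr\big[\max_iR(b_i)>2dB\big]\le2\Pr[C>B].$$
Integrating over $B$ and using (3) gives $\mathbb E[\text{cost}]\le4d\,\mathbb E[C]$. □

We now show that the exponent of $d$ is optimal, under the Small-Set Expansion Hypothesis. The proof samples a bounded-degree hypergraph. Degree reduction by sampling appears in Trevisan [10], and sampling several neighbors of a vertex in a small-set expansion instance appears in Louis et al. [11].

**Theorem 4.** *Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $\varepsilon>0$ and any of the three problems. For every sufficiently large constant $d$, there is no $d^{1-\varepsilon}$-approximation algorithm on ensembles of overlap at most $d$. This holds even when all attributes are fair bits and each classifier reads $O(\log n)$ of them.*

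*Proof.* Fix an integer $r\ge3$ with $2/r<\varepsilon$. Let $\delta=d^{-C}$, where the integer constant $C$ is large enough that $(2\delta d^3)^{1+c}\le\delta/d$ for all large $d$. Put $\xi=\delta/d$ and $\sigma=\delta d^{1-2/r}$, so that $\delta\le\sigma\le\delta d$.

Let $G$ be an instance of the Yes/No problem of Section 2, with $N$ vertices. We may assume that $N$ is large in terms of $d$. Constants in $O(\cdot)$ do not depend on $d$ or $N$, and $o(1)$ refers to $N\to\infty$.

*An estimate for the No case.* We claim that every $\psi:V(G)\to[0,1]$ with $\mathbb E\psi\le\sigma$ satisfies
$$\mathbb E[(G\psi)^2]\le4\sigma/d.\tag{5}$$
Let $T=\{G\psi>1/d\}$ and $U=T\cup\{\psi>1/d^2\}$. Markov's inequality gives $\mu(T)\le\sigma d$ and $\mu(U)\le2\sigma d^2\le2\delta d^3$. Hence
$$\mathbb E[(G\psi)^2]\le\frac\sigma d+\langle1_T,G\psi\rangle\le\frac\sigma d+\frac{\mu(T)}{d^2}+\langle1_U,G1_U\rangle\le\frac{2\sigma}d+\frac{2\delta}d,$$
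which proves (5).

*The hypergraph.* Let $M=N^2$ and $\Delta=\lfloor d/(4r^2)\rfloor$. Replace each vertex $v$ by $\lceil\mu(v)M\rceil+2r^2$ copies. These copies, at most $2M$ in total, are the vertices of $H$.

Draw $\Delta M$ independent tuples. For each, choose a center from $\mu$, choose $r$ independent random neighbors of the center, and take a uniformly random copy of each neighbor. A given coordinate equals a given copy with probability at most $1/M$. Discard every tuple that repeats a copy, or that contains a copy occurring in more than $d$ of the drawn tuples. The remaining tuples are the edges of $H$, which thus has maximum degree at most $d$. Put
$$h=\lfloor2^{-r-2}\delta\Delta M\rfloor=\Theta(\delta dM),\qquad K=\lfloor\sigma M\rfloor.$$

*The Yes case.* The set $S$ of copies of $S^*$ has size at most $2\delta M$. A tuple lies in $S$ with probability $\mathbb E[(G1_{S^*})^r]\ge\delta2^{-r}$, by Jensen's inequality applied to centers in $S^*$.

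Given its $r$ neighbors, a tuple repeats a copy with probability at most $\binom r2/(2r^2)\le1/4$. Given the tuple, Markov's inequality shows that one of its copies occurs in at least $d$ other tuples with probability at most $r\cdot r\Delta/d\le1/4$. So the expected number of edges inside $S$ is at least $2h$.

Redrawing one tuple changes this number by $O(d)$: at most $2r$ copies cross the degree threshold, and each of them lies in at most $d+1$ tuples. By the bounded differences inequality, $S$ contains at least $h$ edges with probability $1-o(1)$.

*The No case.* Fix a set $S$ of $K$ copies, and let $\psi(v)$ be the fraction of the copies of $v$ that lie in $S$. Then $\mathbb E\psi\le K/M\le\sigma$. By (5), the number of drawn tuples with at least two coordinates in $S$ is binomial with mean at most
$$\Delta M\binom r2\frac{4\sigma}d\le\frac{\sigma M}2\le K.$$
Let $A=2K\log(1/\delta)$, which is at least $6K$. By the Chernoff bound, this number reaches $A$ with probability at most $2^{-A}=\delta^{2K}$. For large $d$, there are at most $(2eM/K)^K\le\delta^{-K}$ choices of $S$. So with probability $1-o(1)$, condition (i) holds with $\ell=2$ and $A=O(K\log d)$.

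*The ensemble.* Use random patterns with $t=\lceil(\log d)/r\rceil$. Choose $u$ so that $\ln d\le qh<2\ln d$; for large $N$, this gives $u\ge1$. The padded ensemble has overlap at most $d$, and each classifier reads at most $L+1=O(\log n)$ attributes.

In the Yes case, (1) gives
$$\mathbb E[\mathrm{OPT}]\le2\delta Mt+\frac{2h}d+\frac{2K+L}d=O(\delta M\log d).$$
Thus $K/\mathrm{OPT}=\Omega(d^{1-2/r}/\log d)$ with probability at least $0.9$. In the No case, with probability $1-o(1)$,
$$\eta=(A+K)\,q\,2^t=O(d^{-1/r}\log^2d).$$
For large $d$, Lemma 3 turns a $d^{1-\varepsilon}$-approximation algorithm into a bounded-error algorithm for an NP-hard problem. □

## 5 Changing the utility function

Theorem 4 concerns $d$ much smaller than $m$, so it does not show that the factor $2m+1$ is optimal. We now show that this factor is optimal for the method of [1].

A *utility function* for an ensemble is a function $g:\{0,1,*\}^n\to[0,1]$ with $g(*,\dots,*)=0$, such that $g(b)=1$ exactly when $b$ determines some classifier. It must also be monotone and submodular: the gain from assigning a given value to an untested attribute is nonnegative, and does not increase when $b$ is extended. This is the notion used in [1], with the goal value scaled to 1.

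ADG [2] maintains a residual cost for each untested attribute, initially $c_i$. Among attributes with positive expected gain, it selects one minimizing the ratio of residual cost to expected gain. It reduces every residual cost by this minimum ratio times the attribute's expected gain, and then performs the selected test.

**Theorem 5.** *For every $m\ge1$ and $\varepsilon>0$, there are $m$ linear threshold classifiers on disjoint attributes with the following property. For every utility function for this ensemble, there are costs and probabilities under which ADG has expected cost at least $(2m+1-\varepsilon)\,\mathrm{OPT}$, however it breaks ties.*

*Proof.* Let $w$ be large, and put $\kappa=2/(w-1)$. Each classifier is a copy of
$$w(y_1+\dots+y_w)+v_1+\dots+v_{2w-1}\ge w.$$
A *plan* for a classifier marks one $y^*$ and one $v^*$ as *special*, and assigns values to the other, *ordinary*, attributes. It assigns 0 to the ordinary $y_i$, and assigns 1 to exactly $w-1$ of the $2w-2$ ordinary $v_i$. These values do not determine the classifier.

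Fix $g$. Call the gain of a value at the empty assignment its *initial gain*. We claim that each classifier has a plan whose values have total initial gain at least $2-3\kappa$. There are three cases.

- Every assignment $y_i=0$ has initial gain at least $\kappa$. Then any plan has total at least 2.
- Every $v_i$ has a value with initial gain at least $\kappa$. Then $w$ of them have the same such value. A plan giving it to $w-1$ of them has total at least 2.
- Otherwise, choose $y^*$ and $v^*$ so that each of $y^*=0$, $v^*=0$ and $v^*=1$ has initial gain below $\kappa$. The planned ones together with $v^*=1$ determine the classifier, so by submodularity their initial gains sum to at least $1-\kappa$. The planned zeros together with $y^*=v^*=0$ also determine it, so theirs sum to at least $1-2\kappa$.

Fix such plans. As long as only planned values have been seen, every untested ordinary attribute $i$ has positive gain for its planned value. To see this, extend the current assignment by all planned values except that of $i$. In the classifier of $i$, also set $v^*=1$ if the planned value of $i$ is 1, and set $y^*=v^*=0$ otherwise. This extension determines no classifier, but adding the planned value of $i$ does. Submodularity now gives the positive gain.

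Let each ordinary attribute take its planned value with probability $1-\xi$, and let its cost be its expected initial gain. Give each special attribute cost $1+\kappa$. Let $y^*$ in the first classifier be 1 with probability $1-\xi$, and let the other special attributes be fair bits. Testing that $y^*$ first shows that
$$\mathrm{OPT}\le(1+\kappa)(1+n\xi).$$

In the first step of ADG, every ordinary attribute has ratio 1, and every special attribute has ratio at least $1+\kappa$. After this step, all ordinary residual costs are 0, and all special ones are at least $\kappa$.

With probability at least $1-n\xi$, all ordinary attributes take their planned values. ADG then tests every one of them before any special attribute, and must still test a special attribute afterwards. Its expected cost is therefore at least
$$(1-n\xi)\big((1-\xi)(2-3\kappa)m+1\big).$$
Choosing $w$ large, and then $\xi$ small, proves the theorem. □

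For $m=1$, this shows that the factor 3 in [2] is tight for every such utility function. In general, the example has overlap 1. For a large fixed $w$, it gives ADG a ratio linear in $m$, while the algorithm of Theorem 3 has ratio at most 4. The theorem does not cover utility functions that are built from the costs and probabilities.

## References

[1] Sarah R. Allen and Lisa Hellerstein. Approximation algorithms for reducing classification cost in ensembles of classifiers.

[2] Amol Deshpande, Lisa Hellerstein, and Devorah Kletenik. Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. arXiv:1303.0726, 2013.

[3] Louis Anthony Cox, Yuping Qiu, and Warren Kuehner. Heuristic least-cost computation of discrete classification functions with uncertain argument values. *Annals of Operations Research*, 21:1–29, 1989.

[4] Rohan Ghuge, Anupam Gupta, and Viswanath Nagarajan. Non-adaptive stochastic score classification and explainable halfspace evaluation. arXiv:2111.05687, 2021.

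[5] Eden Chlamtáč, Michael Dinitz, and Yury Makarychev. Minimizing the union: Tight approximations for small set bipartite vertex expansion. *SODA*, 2017. arXiv:1611.07866.

[6] Pasin Manurangsi. Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph. arXiv:1611.05991, version of October 2026.

[7] Prasad Raghavendra and David Steurer. Graph expansion and the unique games conjecture. *STOC*, 2010.

[8] Prasad Raghavendra, David Steurer, and Madhur Tulsiani. Reductions between expansion problems. *CCC*, 2012. arXiv:1011.2586.

[9] Blake Harris, Viswanath Nagarajan, and Rayen Tan. Sequential testing with subadditive costs. arXiv:2501.18010, 2025.

[10] Luca Trevisan. Non-approximability results for optimization problems on bounded degree instances. *STOC*, 2001.

[11] Anand Louis, Prasad Raghavendra, and Santosh Vempala. The complexity of approximating vertex expansion. *FOCS*, 2013.

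[12] Tonguç Ünlüyurt. Sequential testing of complex systems: a review. *Discrete Applied Mathematics*, 142(1–3):189–205, 2004.

[13] Ioana Dumitriu, Prasad Tetali, and Peter Winkler. On playing golf with two balls. *SIAM Journal on Discrete Mathematics*, 16(4):604–615, 2003.
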